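\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Weakly Group Strategy-Proof Cost Sharing of Security Information:
The Optimal Delay Ratio of Anonymous Deterministic Mechanisms Is
$\Theta(n^{2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weakly Group Strategy-Proof Cost Sharing of Security Information}
\institute{}
\maketitle

\begin{abstract}
Guo, Yang and Babar study how $n$ agents can share the cost of a bug when
payments are induced by delaying its release. For valuations that do not
exceed the cost, their randomized strategy-proof mechanism is $4$-competitive
in maximum delay against the optimal deadline, provided this benchmark has a
free rider. We ask what survives of the guarantee if no coalition may have a
misreport that strictly benefits all its members. Under the same assumptions,
the best ratio of an anonymous deterministic mechanism with this property is
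$\Theta(n^{2/3})$. A mechanism that sells time at one fixed rate achieves
$n^{2/3}$, and for $n\ge 600$ no such mechanism achieves $n^{2/3}/13$. The
same order is optimal for total delay when at least half of the agents are
free riders under the benchmark. Dropping one of our two restrictions does not
restore a constant ratio for maximum delay: anonymous randomized mechanisms
need $\Omega(\sqrt n)$, and arbitrary deterministic mechanisms need
$\Omega(\log n/\log\log n)$.
\keywords{Mechanism design \and Cost sharing \and Bug bounty \and Collusion.}
\end{abstract}

\section{Introduction}

A group of organizations can buy information about a software vulnerability
that none of them could afford alone. Once it is bought, passing it on costs
nothing, so a non-profit broker would like everyone to have it. Some agents
must nevertheless be made to wait, or nobody would pay. Guo, Yang and
Babar~\cite{GYB} turned this into a mechanism design problem. Their benchmark,
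\textsc{CSOD}, uses the shortest deadline at which the cost can be shared.
Their strategy-proof mechanism, \textsc{GCSOD}, is within a factor $4$ of it
for maximum delay and $8$ for total delay, under assumptions recalled in
Section~\ref{sec:model}. We keep those assumptions throughout.

Organizations that buy information together can also discuss their bids. We
therefore ask for \emph{weak group strategy-proofness}: without side payments,
no coalition can make all its members strictly better off by lying. Plain
equal cost sharing has this property, but its ratio for maximum delay is
$n-1$. \textsc{GCSOD} does not have it.

We determine how far the delay can be reduced by mechanisms that are weakly
group strategy-proof, anonymous and deterministic. The optimal ratio is
$\Theta(n^{2/3})$ for both objectives (Theorems~\ref{th:upper}
and~\ref{th:lower}). The upper bound comes from fixing the price of time in
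advance, a direction proposed as future work in~\cite{GYB}. The lower bound is
our main result. It allows arbitrary menus of release times and unequal
payments, and it assumes no continuity. We also prove superconstant lower
bounds for maximum delay when either determinism or anonymity is dropped
(Theorems~\ref{th:rand} and~\ref{th:asym}).

\section{Related Research}

The closest work is~\cite{GYB} and its extended version~\cite{GGWYB}. Wang and
Guo~\cite{WG} study the same model with a prior distribution. Their single
deadline mechanisms give an agent the time after a fixed deadline for free
whenever the others can cover the cost. Our mechanism also has a fixed
deadline, with a different rule for when it applies. These papers consider
deviations by single agents. We know of no published lower bound on the
competitive ratio in this model under coalitional deviations.

Much is known when each agent is either served in full or excluded. Equal
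sharing among the largest willing set is due to Moulin~\cite{Mou}, and it is
group strategy-proof~\cite{MS}. We use this rule and its standard analysis as
a component. Deb and Razzolini~\cite{DR} and Ohseto~\cite{Ohs} characterize
strategy-proof mechanisms for excludable projects under additional axioms, and
Pountourakis and Vidali~\cite{PV} characterize group strategy-proof cost
sharing. Mehta et al.~\cite{MRS} show that the weak notion admits better
mechanisms than Moulin's. Dobzinski et al.~\cite{DMRS} use equal treatment of
equal bids to prove a lower bound on social cost. These results do not cover
our model, in which an agent can receive any fraction of the bug's life cycle.

We borrow three further ideas. Trading at fixed proportions to obtain good
incentives goes back to Barber\`a and Jackson~\cite{BJ}. Starting from a
profile where the agents can barely afford the bug, and then raising their
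types, is the method of the undominance proof in~\cite{GYB}. Finally,
Theorem~\ref{th:asym} uses an equal revenue distribution, as in the lower
bounds for digital goods auctions of Goldberg et al.~\cite{GHKSW}.

\section{Model Description}\label{sec:model}

The bug costs $1$ and has life cycle $[0,1]$. Agent $i$ has type
$v_i\in[0,1]$. A mechanism maps the reports to a \emph{bundle} $(t_i,p_i)$ for
each agent, with allocation time $t_i\in[0,1]$ and payment $p_i\ge0$. For type
$v$, the bundle $(t,p)$ has \emph{utility} $v(1-t)-p$ and \emph{loss} $vt+p$.
The two add up to $v$. The bundle is \emph{profitable} for $v$ if the utility
is positive.

All our results concern mechanisms that satisfy two constraints
from~\cite{GYB}.
\begin{itemize}
\item Individual rationality: a truthful agent has nonnegative utility.
\item Ex post budget balance: either the bug is sold and $\sum_ip_i=1$, or it
is not sold and every bundle is $(1,0)$.
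\end{itemize}
We study two more.
\begin{itemize}
\item Weak group strategy-proofness (WGSP): at no type profile can a nonempty
set of agents change their reports so that each of them obtains strictly
higher utility.
\item Anonymity: permuting the reports permutes the bundles.
\end{itemize}
WGSP implies strategy-proofness. The usual group strategy-proofness also
forbids deviations that leave some members indifferent, so our lower bounds
apply to it as well. The only consequence of anonymity that our lower bounds
use is that agents with equal reports receive equal bundles. Mechanisms are
deterministic unless we say otherwise. For randomized mechanisms, as
in~\cite{GYB}, times and payments are expectations, and budget balance holds
for every realization.

The objectives are \textsc{Max-Delay}, $\max_it_i$, and \textsc{Sum-Delay},
$\sum_it_i$. Let $v_{(j)}$ be the $j$-th highest type and let
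$F=\max_jjv_{(j)}$. The \emph{optimal deadline} is $D^*=\min\{1,1/F\}$. Under
\textsc{CSOD}, the participants are the largest set of $j$ agents with types
at least $1/(jD^*)$, if there is one. They receive $(0,1/j)$, and everyone
else receives $(D^*,0)$.

\begin{definition}
A mechanism is \textsc{$\alpha$-Max-Delay-Competitive} if its
\textsc{Max-Delay} is at most $\alpha$ times that of \textsc{CSOD} whenever
some agent does not participate under \textsc{CSOD}. It is
\textsc{$\alpha$-Sum-Delay-Competitive} if the same holds for
\textsc{Sum-Delay} whenever at least half of the agents do not participate.
\end{definition}

These conditions, together with $v_i\le1$, are the assumptions under
which~\cite{GYB} obtains the ratios $4$ and $8$. The all-zero profile shows
that $\alpha\ge1$.

A \emph{block} is a set of agents who make a common report. Our first lemma
extends Myerson's monotonicity conditions~\cite{Mye} to blocks.

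\begin{lemma}\label{lem:block}
In an anonymous WGSP mechanism, fix a block and the reports outside it. Let
$(t(x),p(x))$ be a member's bundle when the block reports $x$, and let
$U(x)=x(1-t(x))-p(x)$. Among these bundles, $(t(x),p(x))$ is a best one for
type $x$. In particular, for $x>x'$,
\begin{equation}\label{eq:ic}
x'\bigl(t(x')-t(x)\bigr)\le p(x)-p(x')\le x\bigl(t(x')-t(x)\bigr).
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $t$ is non-increasing, $p$ is non-decreasing, and $p(0)=0$. Two
positive reports with the same payment have the same time.
\item[(b)] $U$ is non-decreasing and $1$-Lipschitz. If $U(x)>0$, there is a
neighborhood of $x$ in which every report yields a bundle profitable for every
type in the neighborhood.
\item[(c)] If $U(x)=0$, no report yields a bundle profitable for $x$, and
every report below $x$ yields $(1,0)$.
\end{itemize}
The lemma also holds for randomized mechanisms. For a block of one agent it
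does not require anonymity.
\end{lemma}

\begin{proof}
If type $x$ preferred the bundle of another report, all members of a block of
type $x$ would gain by making that report. This gives~\eqref{eq:ic}, which
together with individual rationality gives (a). The function $U$ is a maximum
of affine functions with slopes in $[0,1]$, and type $x''$ obtains at least
$U(x')-|x'-x''|$ by reporting $x'$. This gives (b). The first part of (c) is
immediate. For the second, a report $x'<x$ gives type $x$ utility at least
$(x-x')(1-t(x'))$. Hence $t(x')=1$, and then $p(x')=0$.
\qed
\end{proof}

In the lower bounds, some agents are \emph{active}, and the remaining agents
always have type $0$ and report it. We list only the reports of active agents.

\begin{lemma}\label{lem:sale}
In a WGSP mechanism, suppose that at some profile each active agent $i$
receives a bundle that is profitable for a type $v_i$. Then the bug is sold at
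the profile $(v_i)_i$.
\end{lemma}

\begin{proof}
Otherwise all active agents have utility $0$ at $(v_i)_i$, and all of them
gain by reporting the first profile.
\qed
\end{proof}

\section{Prior-Free Settings with Collusion}

The cost sharing mechanism \textsc{CS} gives $(0,1/j)$ to the largest set of
$j$ agents with types at least $1/j$, and $(1,0)$ to the rest. It is WGSP, but
at $(1,\dots,1,0)$ its \textsc{Max-Delay} is $n-1$ times the benchmark.
\textsc{GCSOD} splits the agents by fair coin flips, and each group tries to
share the cost under the other group's optimal deadline. This rewards agents
for overbidding together.

\begin{example}
Let three agents have type $0.6$. If \textsc{GCSOD} puts them in one group,
each receives $(0,1/3)$. Otherwise two receive $(0,1/2)$ and the third
receives $(5/6,0)$. If all report $0.9$, the only change is that $5/6$ becomes
$5/9$. Each agent is alone with probability $1/4$, so each gains $1/24$ in
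expectation.
\end{example}

\subsection{Selling Time at a Fixed Rate}

Let $K=\lceil n^{2/3}\rceil$, $\lambda=n^{-1/3}$ and
$d=1/(K\lambda)\le n^{-1/3}$. A payment of $p$ will buy release $p/\lambda$
before the deadline $d$. For $K\le j\le n$, define
\[
B_j=\Bigl(d-\frac1{j\lambda},\ \frac1j\Bigr),\qquad
b_j=\frac1{j(1-d)+1/\lambda}.
\]
The time in $B_j$ lies in $[0,d)$, and $b_j$ is the type that has utility $0$
from $B_j$. The numbers $b_j$ are non-increasing and at most $\lambda$. Call a
set $W$ \emph{feasible} if $|W|\ge K$ and all its members report at least
$b_{|W|}$. A union of feasible sets is feasible.

\vspace{.1in}
\noindent\framebox{\parbox{0.97\textwidth}{%
\begin{center}\textbf{Cost Sharing at a Fixed Rate (CSFR)}\end{center}
\begin{flushright}
Weak group strategy-proofness: Yes\\
Individual rationality: Yes\\
Ex post budget balance: Yes
\end{flushright}
\begin{enumerate}
\item If the number $j$ of agents reporting at least $\lambda$ is at least
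$K$, these agents receive $B_j$ and the others receive $(d,0)$.
\item Otherwise, the members of the largest feasible set $W$ receive
$B_{|W|}$ and the others receive $(1,0)$. If no set is feasible, the bug is
not sold.
\end{enumerate}}}
\vspace{.1in}

\begin{theorem}\label{th:upper}
\textsc{CSFR} is deterministic, anonymous, individually rational, ex post
budget balanced and WGSP. For types in $[0,1]$, it is
\textsc{$n^{2/3}$-Max-Delay-Competitive} and
\textsc{$2n^{2/3}$-Sum-Delay-Competitive}.
\end{theorem}

\begin{proof}
In both steps the payers form a feasible set, so the first four properties are
immediate. Note also that whenever the bug is sold, every agent reporting at
least $\lambda$ pays, because adding her preserves feasibility.

Suppose that every member of a coalition $C$ gains when the reports change
from the true profile $v$ to $v'$. Then the bug is sold at $v'$. Let $P$ and
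$P'$ be the sets of payers at $v$ and $v'$. Members of $C$ have positive
utility after the deviation and all other agents are truthful, so $P'$ is
feasible at $v$. Every bundle $B_j$ or $(d,0)$, with payment $p$, gives type
$x$ the utility
\begin{equation}\label{eq:line}
x(1-d)+p\,(x/\lambda-1).
\end{equation}

Suppose first that Step 1 applies at $v$. By~\eqref{eq:line}, agents with
types at most $\lambda$ cannot gain, and the others gain only by paying more.
Thus $C\subseteq P\cap P'$ and $|P'|<|P|$. But the agents in $P\setminus C$
still report at least $\lambda$, so $P\subseteq P'$, a contradiction.

Now suppose that Step 2 applies at $v$, so that $P'\subseteq P$. If Step 1
applies at $v'$, some member of $C$ with type below $\lambda$ reports at least
$\lambda$. She belongs to $P'\subseteq P$ and pays at least as much as before,
so by~\eqref{eq:line} she does not gain. If Step 2 applies at $v'$, then
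$C\subseteq P'$. The agents in $P'$ report at least $b_{|P'|}\ge b_{|P|}$ and
those in $P\setminus P'$ are truthful, so $P$ is feasible at $v'$. Hence
$P'=P$ and nobody gains. This proves WGSP.

In Step 1 all delays are at most $d\le n^{2/3}D^*$, since $D^*\ge1/n$. In Step
2 we have $F\le\max\{K-1,n\lambda\}\le n^{2/3}$, so $n^{2/3}D^*\ge1$. Thus
every delay is at most $n^{2/3}D^*$. If at least half of the agents do not
participate, the \textsc{Sum-Delay} of \textsc{CSOD} is at least $nD^*/2$,
which gives the second ratio.
\qed
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{th:lower}
Let $n\ge600$ and let types lie in $[0,1]$. No deterministic, anonymous,
individually rational, ex post budget balanced and WGSP mechanism is
$(n^{2/3}/13)$-competitive for either \textsc{Max-Delay} or
\textsc{Sum-Delay}.
\end{theorem}

The proof looks at the type at which a group takes over the cost from a crowd
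that can barely afford the bug. With ratio $\alpha$, a group of $\Theta(n)$
agents must do so by type $O(\alpha/n)$. A group of $\Theta(\alpha)$ agents
cannot do so before type $\Omega(n/\alpha^2)$, since it would rather hide in
the crowd. We show that WGSP forces the small group's threshold down to
$O(\alpha/n)$ as well, so that $\alpha^3=\Omega(n^2)$.

For the rest of this section, fix a mechanism that violates the theorem. Let
$m$ be the largest even number at most $n/2$, and make $m$ agents active. Then
$m\ge300$ and $m\ge0.49n$. Put
\[
\alpha=m^{2/3}/8,\qquad k=\lfloor3\alpha\rfloor+1,\qquad s=3/m.
\]
We have $\alpha>5$ and $3\alpha<k\le4\alpha\le m/6$. Since
$\alpha\ge n^{2/3}/13$, the mechanism is $\alpha$-competitive for one of the
objectives. We use this only through the following property:
\begin{itemize}
\item[(P)] If $1\le j\le m$ agents report $a>0$ and all others report $0$,
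then each agent reporting $0$ has delay at most $\alpha/(ja)$.
\end{itemize}
This is trivial if $ja\le1$. Otherwise \textsc{CSOD} delays exactly the $n-j$
agents reporting $0$, each by $1/(ja)$. Our mechanism gives these agents equal
delays, so (P) follows for either objective.

Let $\tau$ be the common delay of the active agents when they all report $1$.
Lowering one report to $0$ and using Lemma~\ref{lem:block}(a) and (P), we get
\begin{equation}\label{eq:tau}
\tau\le\frac{\alpha}{m-1}\le\frac{1.01\,\alpha}{m}<\frac1{50}.
\end{equation}
So the bug is sold, and each active agent receives $E=(\tau,1/m)$. The type
with utility $0$ from $E$ is
\[
b=\frac1{m(1-\tau)},\qquad\text{and}\qquad \frac1m\le b<\frac8{7m}.
\]

\begin{lemma}\label{lem:equal}
Let $b<y\le1$.
\begin{itemize}
\item[(a)] If all active agents report $y$, they all receive $E$.
\item[(b)] If type $y$ weakly prefers a bundle $(t,p)$ to $E$, and $(t,p)$ is
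not profitable for $b$, then $p\ge1/m$.
\item[(c)] Split the active agents into blocks $X$ and $Y$ that report
$x\ge y$ and $y$. If the bundle of $Y$ is not profitable for $b$, then both
blocks receive $E$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The bug is sold by Lemma~\ref{lem:sale}. Each payment is $1/m$, so each
time is $\tau$ by Lemma~\ref{lem:block}(a).

(b) We have $yt+p\le y\tau+1/m$ and $bt+p\ge b=b\tau+1/m$. Subtracting gives
$t\le\tau$, and the second inequality then gives $p\ge1/m$.

(c) By (a), either block can obtain $E$ by copying the other's report. Members
of $Y$ pay at least $1/m$ by (b), and members of $X$ do so by
Lemma~\ref{lem:block}(a). By budget balance all pay exactly $1/m$, and by
Lemma~\ref{lem:block}(a) all times are $\tau$.
\qed
\end{proof}

Split the active agents into halves $A$ and $L$. We write $(a,y)$ for the
profile where $A$ reports $a$ and $L$ reports $y$, and $U_L(a,y)$ for the
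utility of a truthful member of $L$ there. The next lemma shows that when $L$
drops out, $A$ pays more but is served noticeably earlier.

\begin{lemma}\label{lem:halves}
\begin{itemize}
\item[(a)] $U_L(a,b)=0$ for all $a\in(b,s]$.
\item[(b)] For all $w<b$ close enough to $b$, the bundle of $A$ at $(s,w)$ is
$(\tau_w,2/m)$ for some $\tau_w\le\tau-1/(3\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that the bug is not sold at any profile $(b+\delta,b-\eta)$ with
$\delta,\eta>0$ and $b+\delta\le8/(7m)$. Suppose it is. Each member of $L$
then pays at least $2/m-8/(7m)=6/(7m)$ and has type below $8/(7m)$, so her
delay is at most $1/4$. Since $L$ can always report $b-\eta$,
\begin{equation}\label{eq:local}
U_L(b+\delta,b+\varepsilon)\ge\tfrac34(\varepsilon+\eta)
\qquad(0<\varepsilon\le\delta).
\end{equation}
For $\varepsilon=\delta$ the left side is $\delta(1-\tau)$, by
Lemma~\ref{lem:equal}(a). Hence $\eta\le\delta/3$.

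Now take $\varepsilon<\eta/3$ and consider the profile
$(b+\delta,b+\varepsilon)$. Block $A$ could obtain $E$ by copying $L$, so its
utility is at least $\delta(1-\tau)>2\delta/3$. Its bundle is therefore
profitable for $b+\delta/3$. By~\eqref{eq:local}, the utility of $L$ exceeds
$\varepsilon+2\eta/3$, so its bundle is profitable for $b-2\eta/3$. By
Lemma~\ref{lem:sale}, the bug is sold at $(b+\delta/3,\,b-2\eta/3)$. This is a
profile of the same kind, with $\eta/\delta$ doubled. Repeating the argument
eventually contradicts $\eta\le\delta/3$.

Let $a_1=\inf\{a\in(b,1]:U_L(a,b)>0\}$. By what we just proved and
Lemma~\ref{lem:block}(b), $a_1\ge8/(7m)>b$. If $a>2\alpha/m$, then by (P)
block $L$ receives the bug before time $1$ by reporting $0$. Thus
$a_1\le2\alpha/m$.

Choose $0<\varepsilon\le1/(3m)$ with $a_1\tau+1/m+\varepsilon<a_1$, which is
possible because $a_1>b$. Choose $a'\in[a_1,a_1+\varepsilon]$ with
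$U_L(a',b)>0$. By Lemma~\ref{lem:block}(b), there is $y>b$ such that the
bundle of $L$ at $(a',y)$ is profitable for all $w<b$ close enough to $b$. Fix
any such $w$.

Consider a true profile $(a,w)$ with $b<a<a_1$. By Lemma~\ref{lem:block}(c),
$L$ receives $(1,0)$. So $L$ gains if the two blocks report $(a',y)$, and by
WGSP $A$ does not. At $(a',y)$, block $A$ could obtain $E$ by copying $L$.
Hence its bundle there has loss at most $a'\tau+1/m$ for type $a'$, and also
for the smaller type $a$. It follows that
\begin{equation}\label{eq:lossA}
\text{the loss of $A$ at }(a,w)\ \le\ a_1\tau+1/m+\varepsilon\ <\ a_1.
\end{equation}
If the bug were not sold, this loss would be $a$. So it is sold for all $a$
close to $a_1$. Whenever it is sold at $(a,w)$ with $b<a<a_1$, members of $A$
pay $2/m$, and by Lemma~\ref{lem:block}(a) their time $\tau_w$ does not depend
on $a$. Letting $a\uparrow a_1$ in~\eqref{eq:lossA} gives
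\[
a_1(\tau-\tau_w)\ge\frac1m-\varepsilon\ge\frac2{3m}.
\]
Since $a_1\le2\alpha/m$, we obtain $\tau-\tau_w\ge1/(3\alpha)$. Since
$\tau-\tau_w<1/50$, we obtain $a_1>s$, which proves (a). Finally,
$(\tau_w,2/m)$ is profitable for type $s$. So $A$ has positive utility at
$(s,w)$, the bug is sold there, and (b) follows.
\qed
\end{proof}

In particular $\tau>0$. Now split $A$ into a block $H$ of $k$ agents and a
block $M$ of $m/2-k$ agents. We write $(c,v,y)$ for the profile where $H$, $M$
and $L$ report $c$, $v$ and $y$. When $v=y$ we may also treat $R=M\cup L$ as
one block, with utility $U_R$. The next lemma shows that agents of type $b$
get no utility until the type of $H$ is large.

\begin{lemma}\label{lem:small}
Suppose $c\le1$ and $kc\tau\le1/25$.
\begin{itemize}
\item[(a)] If $b<v\le\min\{c,s\}$, then $U_L(c,v,b)=0$.
\item[(b)] If $c\ge s$, then $U_R(c,b,b)=0$.
\end{itemize}
\end{lemma}

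\begin{proof}
(a) Let $(c,v)$ be a counterexample. Choose $y\in(b,v)$ and $w<b$ so that the
bundle of $L$ at $(c,v,y)$ is profitable for $w$. We bound the bundles
$(t_H,p_H)$ and $(t_M,p_M)$ of the other two blocks at this profile.

By Lemmas~\ref{lem:halves}(a) and~\ref{lem:equal}(c), all active agents
receive $E$ at $(v,v,y)$. Applying Lemma~\ref{lem:block} to $H$ gives
\[
t_H\le\tau,\qquad p_H\le1/m+c\tau.
\]

For $M$, first consider $(c,y,y)$. Comparison with $(y,y,y)$ shows that
members of $H$ pay between $1/m$ and $1/m+c\tau$ there. By budget balance, the
bundle $(t,p)$ of $R$ satisfies
\[
0\le\frac1m-p\le\frac{kc\tau}{m-k}\le\frac2{25m}.
\]
Block $R$ could obtain $E$ by reporting $c$, so $yt+p\le y\tau+1/m$. As
$y>1/m$, this gives $t\le\tau+2/25\le1/10$. Raising the report of $M$ from $y$
to $v$ and using Lemma~\ref{lem:block}, we get
\[
t_M\le1/10,\qquad p_M\le1/m+v/10\le1.3/m.
\]

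Put $v'=3/(2m)$ and $c'=\max\{v',4c\tau\}$. Then $p_M<0.9\,v'$ and
$p_H\le(\frac23+\frac14)c'<(1-\tau)c'$. By Lemma~\ref{lem:sale}, the bug is
sold at $(c',v',w)$. We have $kc'\le1/4$ and $|M|v'<3/4$, so $L$ pays a
positive amount there. By Lemma~\ref{lem:block}(c), $U_L(c',v',b)>0$.

Thus $(c',v')$ is another counterexample, and $c'\le\max\{v',c/2\}$. After
finitely many repetitions we reach the counterexample $(v',v')$. This
contradicts Lemma~\ref{lem:halves}(a).

(b) If $U_R(c,b,b)>0$, then for some $y\in(b,s)$ the bundle of $R$ at
$(c,y,y)$ is profitable for $b$. At $(c,y,b)$, block $L$ can obtain this
bundle by reporting $y$. This contradicts (a).
\qed
\end{proof}

Define two thresholds for the type of $H$:
\begin{align*}
c_0&=\inf\{c\in[s,1]:U_R(c,b,b)>0\},\\
c_1&=\inf\{c\in[s,1]:U_L(c,s,b)>0\},
\end{align*}
where the infimum of an empty set is taken to be $1$. The first set contains
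$1$, by (P) and $k>\alpha$. By Lemma~\ref{lem:small} and~\eqref{eq:tau}, every
element of either set exceeds $1/(25k\tau)\ge m/(101\alpha^2)$. Hence
\begin{equation}\label{eq:large}
\min\{c_0,c_1\}\ge\frac{64}{101}\,m^{-1/3}>s.
\end{equation}
In fact (P) gives $c_0\le\alpha/k<1/3$. So the next lemma also shows that
$c_1<1$, and therefore that the second set is nonempty.

\begin{lemma}\label{lem:close}
$c_0\ge(1-2\tau)c_1$.
\end{lemma}

\begin{proof}
Take any $c\in[s,1/3]$ with $U_R(c,b,b)>0$. Choose $y\in(b,s)$ and $w<b$ so
that the bundle of $R$ at $(c,y,y)$ is profitable for $w$. Let $(t,p)$ be the
bundle of $H$ there. Comparison with $(y,y,y)$ gives $t\le\tau$ and
$c(\tau-t)\ge p-1/m$.

We claim that $p\ge(1-\tau)/k$. Otherwise $(t,p)$ is profitable for some
$c'\in(s,1/k)$, and by Lemma~\ref{lem:sale} the bug is sold at $(c',w,w)$.
Since $kc'<1$, block $R$ pays a positive amount there, so $U_R(c',b,b)>0$. As
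$kc'\tau<1/25$, this contradicts Lemma~\ref{lem:small}(b). Using $k\le m/2$,
we conclude that
\begin{equation}\label{eq:gain}
c(\tau-t)\ge\frac{1-\tau}k-\frac1m\ge(1-2\tau)\Bigl(\frac1k-\frac1m\Bigr).
\end{equation}

Now consider $(1,y,y)$. Members of $H$ have delay at most $t$ and pay at most
$1/k$. By~\eqref{eq:gain}, every type $c''>c/(1-2\tau)$ strictly prefers their
bundle to $E$. Let $(t_R,p_R)$ be the bundle of $R$ at this profile, and let
$t_0\le\alpha/k$ be its delay at $(1,0,0)$. By Lemma~\ref{lem:block},
$t_R\le t_0$ and $p_R\le y(t_0-t_R)\le s(t_0-t_R)$. Therefore
\[
st_R+p_R\le st_0\le\frac{3\alpha}{km}<\frac1m,
\]
and type $s$ strictly prefers $(t_R,p_R)$ to $E$.

Let $c/(1-2\tau)<c''\le1$. If both $H$ and $R$ received $E$ at $(c'',s,s)$,
both would gain by reporting $(1,y,y)$. So by Lemma~\ref{lem:equal}(c), the
bundle of $R$ at $(c'',s,s)$ is profitable for $b$. At $(c'',s,b)$, block $L$
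can obtain this bundle by reporting $s$, so $U_L(c'',s,b)>0$. Hence
$c_1\le c/(1-2\tau)$. Now let $c$ approach $c_0$.
\qed
\end{proof}

It remains to find the profitable coalition. Block $H$ overbids, which gives
$L$ positive utility. In return $L$ underbids, which brings the release to $H$
forward.

\begin{proof}[of Theorem~\ref{th:lower}]
Let $s\le c<\min\{c_0,c_1\}$ and $y\in(b,s)$. We first show that $H$ receives
$E$ at $(c,s,y)$. Since $U_R(c,b,b)=0$ and $U_L(s,s,b)=0$,
Lemma~\ref{lem:equal}(c) shows that all active agents receive $E$ at each of
\[
(s,s,y),\qquad(c,y,y),\qquad(c,s,s).
\]
Comparing $(c,s,y)$ with the first two profiles shows that members of $H$ and
of $M$ pay at least $1/m$. Block $L$ can reach the third profile, and
$U_L(c,s,b)=0$, so its members pay at least $1/m$ by
Lemma~\ref{lem:equal}(b). Thus all active agents pay exactly $1/m$. By
Lemma~\ref{lem:block}(a), $H$ receives $E$.

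Take any $c'\in[s,1]$ with $U_L(c',s,b)>0$, so that $c'\ge c_1>c$. Choose
$w<b$ so close to $b$ that $U_L(c',s,w)>0$ and Lemma~\ref{lem:halves}(b)
applies. Then choose $y\in(b,s)$ with $y-b<U_L(c',s,w)$. At the true profile
$(c,s,y)$, let $H$ report $c'$ and let $L$ report $w$.

Before the deviation, the utility of $L$ is at most $y-b$, because
$U_L(c,s,b)=0$. After it, the utility is at least $U_L(c',s,w)$. So $L$ gains,
and by WGSP $H$ does not. Let $(t',p')$ be the bundle of $H$ at $(c',s,w)$.
There $H$ could obtain $(\tau_w,2/m)$ by reporting $s$. Hence
\[
c\tau+\frac1m\ \le\ ct'+p'\ \le\ c't'+p'\ \le\
c'\Bigl(\tau-\frac1{3\alpha}\Bigr)+\frac2m.
\]
Let $c$ approach $\min\{c_0,c_1\}$, which is at least $(1-2\tau)c_1$ by
Lemma~\ref{lem:close}, and let $c'$ approach $c_1$. We obtain
\[
c_1\Bigl(\frac1{3\alpha}-2\tau^2\Bigr)\le\frac1m.
\]
By~\eqref{eq:tau} and $\alpha^3=m^2/512$, we have $2\tau^2<1/(12\alpha)$.
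Therefore $c_1\le4\alpha/m=\frac12m^{-1/3}$, which
contradicts~\eqref{eq:large}.
\qed
\end{proof}

\section{Settings without Determinism or Anonymity}

Theorem~\ref{th:lower} uses both determinism and anonymity. We now show that
either one is enough to rule out a constant ratio for \textsc{Max-Delay}. In
this section $m=n-1$ agents are active. The remaining agent never participates
under \textsc{CSOD}, so a mechanism with ratio $\alpha$ has all delays at most
$\alpha/F$.

\begin{theorem}\label{th:rand}
Let a randomized mechanism be ex post budget balanced, and let it be
anonymous, individually rational and WGSP in expectation. If it is
\textsc{$\alpha$-Max-Delay-Competitive}, then $\alpha\ge\sqrt{n-1}/7$.
\end{theorem}

\begin{proof}
Suppose $1\le\alpha<\sqrt m/7$. At any profile, if the bug is sold with
probability $q$, then the payments sum to $q$ and every delay is at least
$1-q$.

When all active agents report $1$, each has delay at most $\alpha/m$ and pays
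at most $1/m$. Let $(t,q/m)$ be their bundle when they all report $y=2/m$. By
Lemma~\ref{lem:block}, $yt+q/m\le y\alpha/m+1/m$. Thus
$2t\le2\alpha/m+1-q\le2\alpha/m+t$, and so $t\le2\alpha/m$.

Let $k=\lceil8\alpha\rceil$, so that $k\le9\alpha<m$. Raise $k$ of the types
from $y$ to $1$. The bug is now sold with probability at least
$1-\alpha/k\ge7/8$. The block of type $y$ would have delay at most $1/8$ by
reporting $0$, so it pays at most $my/8=1/4$ in total. The block of type $1$
could report $y$, so each of its members pays at most $t+1/m\le3\alpha/m$.
Hence $5/8\le27\alpha^2/m<27/49$, a contradiction.
\qed
\end{proof}

\begin{theorem}\label{th:asym}
If a deterministic, individually rational, ex post budget balanced and WGSP
mechanism is \textsc{$\alpha$-Max-Delay-Competitive}, then
$\alpha=\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
We may assume that $m$ is large and $1\le\alpha\le\ln m$. Let $(t_i,p_i)$ be
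the bundles when all active agents report $1$. Then $t_i\le\alpha/m$ and
$\sum_ip_i=1$. Since agent $i$ could report $0$, we also have
$p_i\le\alpha/(m-1)$. Put
\[
\beta_i=\frac{p_i}{1-\alpha/m}+\frac1{m^2},\qquad S=\sum_i\beta_i.
\]
Then $\beta_i\le2\alpha/m$ and $1\le S\le1+3\alpha/m$. Independently for each
active $i$, let $v_i=1$ with probability $\beta_i$, and let $v_i=\beta_i$
otherwise. By Lemma~\ref{lem:sale}, the bug is always sold.

Fix $v_{-i}$, and let $(t(x),p(x))$ be agent $i$'s bundle when she reports
$x$. By~\eqref{eq:ic}, her expected payment is
\[
p(\beta_i)+\beta_i\bigl(p(1)-p(\beta_i)\bigr)
\le\beta_i\bigl(t(0)-t(\beta_i)\bigr)+\beta_it(\beta_i)=\beta_it(0).
\]
Let $j=\lceil2\alpha\rceil$. If at least $j$ other agents have type $1$, then
$t(0)\le1/2$.

For large $m$, the numbers $\beta_l$ with $l\ne i$ are at most $1/(4j)$ each
and sum to at least $1/2$. So we can greedily form $j$ disjoint groups of
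these agents, each with sum at least $1/(4j)$. Each group contains a type $1$
with probability at least $1-e^{-1/(4j)}\ge1/(5j)$. Hence $t(0)\le1/2$ with
probability at least $(5j)^{-j}$. Summing the expected payments gives
\[
1\le S\bigl(1-\tfrac12(5j)^{-j}\bigr).
\]
Thus $(5j)^{-j}\le2(S-1)\le3j/m$. So $(5j)^{j+1}\ge m$, which proves the
bound.
\qed
\end{proof}

\section{Conclusions and Future Work}

Under the assumptions of~\cite{GYB}, anonymous deterministic mechanisms that
are weakly group strategy-proof have optimal ratio $\Theta(n^{2/3})$ for both
maximum and total delay. They can improve polynomially on plain cost sharing,
and one fixed price for time is enough to be optimal in this class up to a
constant factor.

Several questions remain. We have no matching upper bounds for
Theorems~\ref{th:rand} and~\ref{th:asym}, and no lower bound for mechanisms
that are both randomized and non-anonymous. Averaging over permutations does
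not obviously help, since the agent who blocks a deviation may depend on the
permutation. Also, \textsc{CSFR} is only weakly group strategy-proof. When
more than $K$ agents report at least $\lambda$, an agent of type exactly
$\lambda$ can help the higher types by underbidding, at no cost to herself.
Under the stronger notion, the best \textsc{Max-Delay} ratio of an anonymous
deterministic mechanism lies between $\Omega(n^{2/3})$ and $n-1$.

\end{document}
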